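# A spectral condition for convergence to periodic orbits in strongly 2-cooperative systems with multiple equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded solution of a strongly 2-cooperative system that stays away from the equilibria converges to a periodic orbit. Katz, Giordano and Margaliot used this property to prove oscillation in systems with a single equilibrium. We allow an arbitrary set of equilibria. Consider a $C^1$ strongly 2-cooperative system of dimension $n\ge3$ on a compact convex invariant set with non-empty interior. We show that, if the two rightmost eigenvalues of the Jacobian have a positive sum at every equilibrium, then all solutions starting outside a set of Hausdorff dimension at most $n-1$ converge to periodic orbits. For $n=3$, moreover, every solution converges to a periodic orbit or to an equilibrium. The bound $n-1$ is attained, and "positive" cannot be replaced by "non-negative". If the equilibrium is unique and interior, the condition reduces to instability of the Jacobian, and we recover the 3-dimensional theorem of Katz, Giordano and Margaliot without its determinant hypothesis.

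## 1 Introduction

A system is 2-cooperative if its variational equations preserve the set of vectors with at most one sign variation. This class, introduced by Weiss and Margaliot (2021), is recognized from the signs of the Jacobian. It includes the negative feedback loops studied by Mallet-Paret and Smith (1990) and, up to a change of signs, the 3-dimensional competitive systems. In a strongly 2-cooperative system, a compact omega limit set without equilibria is a periodic orbit.

To deduce that a given model oscillates, one must keep its solutions away from the equilibria. Katz et al. (2024, Theorem 1) did so for 3-dimensional $C^2$ systems on an invariant box with a unique equilibrium $e$, which is interior and whose Jacobian is unstable with a negative determinant. They proved convergence to a periodic orbit from every $a\neq e$ such that $a-e$ has at most one sign variation. Katz et al. (2025) treated dimension $n$, assuming a unique equilibrium with at least two unstable eigenvalues. The classical criteria for 3-dimensional competitive systems also assume a unique equilibrium (Zhu and Smith, 1994; Smith, 1995, Chapter 3).

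With several equilibria there is a new obstruction: an open set of solutions may approach a cycle of saddle connections. The generic and almost-everywhere Poincaré–Bendixson theorems of Feng et al. (2021) and Wang et al. (2022) concern limit sets without equilibria. The structure theorems of Mallet-Paret and Smith (1990) and Feng (2024) leave such cycles as one of the alternatives. Cheng and Zhou (2025) exclude them for generic dissipative cyclic negative feedback systems, but genericity does not decide the matter for a given model.

Here we give a test that involves only the Jacobians at the equilibria: the two rightmost eigenvalues should have a positive sum. For a $C^1$ strongly 2-cooperative system on a compact convex invariant set with non-empty interior, this implies that almost every solution converges to a periodic orbit. The equilibria need not be hyperbolic or isolated.

The proof has three ingredients: (1) an ordering argument that projects the tail of a solution injectively into the plane; (2) a trapping argument, showing that a solution which spirals towards its limit set is accompanied by an open set of solutions; and (3) a bound on the area of ordered surfaces, which is incompatible with such trapping. The test extends the planar fact that a saddle loop with positive saddle quantity repels (Andronov et al., 1973). The use of area growth follows Muldowney (1990), who used area contraction to exclude periodic orbits. Related volume estimates for dominated splittings appear in Catsigeras et al. (2015). We illustrate the results on a feedback loop with three equilibria, and on a system showing that the strict inequality is needed.

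## 2 Notation and Preliminary Results

A matrix is *unstable* if it has an eigenvalue with positive real part. *Invariant* means forward invariant, and periodic orbits are non-constant. A solution *converges* to an equilibrium or a periodic orbit if this is its omega limit set. The letter $C$ denotes positive constants that may change from line to line.

A subset of $\mathbb R^n$ is *thin* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{n-1}$. A thin set has Hausdorff dimension at most $n-1$, and hence Lebesgue measure zero.

**Sign variations.** Let $n\geq 3$ and $z\in\mathbb R^n$. We write $s^-(z)$ for the number of sign changes in $z$ when zero entries are ignored, and $s^+(z)$ for the largest number obtainable by assigning signs to the zero entries. Put
$$K:=P^2_-=\{z\mid s^-(z)\le1\},\qquad K^\circ:=P^2_+=\{z\mid s^+(z)\le 1\}.$$
The set $K$ is closed, $\mathbb RK=K$, and $K^\circ$ is its interior. Note that $0\notin K^\circ$. A set is *ordered* if the difference of any two of its points is in $K$.

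The plane $V$ spanned by $(1,\dots,1)^\top$ and $(1,2,\dots,n)^\top$ satisfies $V\setminus\{0\}\subset K^\circ$. Define $\pi z:=(\sum_i z_i,\sum_i iz_i)\in\mathbb R^2$. If $z\in K\setminus\{0\}$, there is a non-integer $r$ such that the numbers $(i-r)z_i$ are all non-negative or all non-positive. Thus $\pi z\ne0$, and by compactness there is $c_0>0$ with
$$|z|\le c_0|\pi z|\quad\text{for all }z\in K. \tag{1}$$

**Strongly 2-cooperative systems.** Consider
$$\dot x=f(x) \tag{2}$$
on a convex invariant set $\mathcal B$. Denote the Jacobian by $J$, the flow by $\varphi_t$, the set of equilibria in $\mathcal B$ by $\mathcal E$, and the omega limit set of $a$ by $\omega(a)$. All solutions are taken in $\mathcal B$. The *variational system* of a pair of solutions $(x,y)$ is
$$\dot z=\Big(\int_0^1J\big(rx(t)+(1-r)y(t)\big)\,dr\Big)z .$$
It is solved by $x-y$ and, when $x=y$, by $\dot x$.

System (2) is *strongly 2-cooperative* if, for every pair of solutions, equal or not, the transition matrices over positive times map $K\setminus\{0\}$ into $K^\circ$. A sufficient condition is that, throughout $\mathcal B$, the matrix $J$ is irreducible, $J_{i,i+1},J_{i+1,i}\ge0$, $J_{1n},J_{n1}\le0$, and the other off-diagonal entries vanish (Weiss and Margaliot, 2021). We assume the following from now on.

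**(A)** *The set $\mathcal B\subset\mathbb R^n$, $n\ge3$, is compact, convex and invariant, with non-empty interior. The field $f$ is $C^1$ on a neighbourhood of $\mathcal B$, and (2) is strongly 2-cooperative on $\mathcal B$.*

The *strong Poincaré–Bendixson property* states that $\omega(a)$ is a periodic orbit whenever $\omega(a)\cap\mathcal E=\emptyset$ (Weiss and Margaliot, 2021, Theorem 12).

**The spectrum at an equilibrium.** For $e\in\mathcal E$, list the eigenvalues $\lambda_1,\dots,\lambda_n$ of $J(e)$ by non-increasing real part. Then $\operatorname{Re}\lambda_2>\operatorname{Re}\lambda_3$, and the spectral projection $P_e$ associated with $\lambda_1,\lambda_2$ satisfies $\ker P_e\cap K=\{0\}$ (Fusco and Oliva, 1991; Katz et al., 2025, Proposition 3). Hence
$$|z|\le C|P_ez|\quad\text{for all }z\in K. \tag{3}$$
Because of the spectral gap, the number
$$\Delta(e):=\lambda_1+\lambda_2$$
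is real. The eigenvalues of the second additive compound $J^{[2]}(e)$ are the sums $\lambda_i+\lambda_j$ with $i<j$. So $\Delta(e)>0$ exactly when $J^{[2]}(e)$ is unstable.

**Planar reduction.** Let $S\subset\mathcal B$ be compact, invariant and ordered. By (1), $\pi$ is bi-Lipschitz on $S$. The field $\pi\circ f\circ(\pi|_S)^{-1}$ therefore extends to a Lipschitz field on $\mathbb R^2$, whose dynamics on $\pi S$ is conjugate to that of (2) on $S$. The planar theory (Hartman, 1964, Chapter VII) gives the following for a solution $x$ in $S$ with omega limit set $\Lambda$.

* **(P1)** If $x(0)\in\Lambda$, then $x$ is constant or periodic.
* **(P2)** If $\Lambda$ is not a periodic orbit, then $\omega(y)\subset\mathcal E$ for every $y\in\Lambda$.
* **(P3)** Suppose that $x$ is not periodic and $p\in\Lambda\setminus\mathcal E$. Let $\Sigma$ be a short transversal segment centred at $\pi p$, and let $0<t_1<t_2<\cdots$ be the successive times at which $\pi x$ meets $\Sigma$. The points $\pi x(t_k)$ tend to $\pi p$ monotonically along $\Sigma$. The arc $\pi x([t_k,t_{k+1}])$ and the open segment $I_k$ between its endpoints form a Jordan curve $\mathcal C_k$. One component $G_k$ of its complement in the sphere $\mathbb R^2\cup\{\infty\}$ contains $\pi x([0,t_k))$. The other, $G_k'$, contains $\pi x((t_{k+1},\infty))$. Along $I_k$, the field points from $G_k$ into $G'_k$.

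## 3 Convergence to a Periodic Orbit

Our main result shows that, outside a thin set of initial conditions, equilibria with $\Delta>0$ can be disregarded in the strong Poincaré–Bendixson property.

**Theorem 1.** *Assume (A). There is a thin set $\mathcal N\subset\mathcal B$ such that the following holds for every $a\in\mathcal B$ satisfying*
$$\Delta(e)>0\quad\text{for all }e\in\omega(a)\cap\mathcal E. \tag{4}$$

*(i) If $s^-(f(a))\le1$, or if $n=3$, then the solution from $a$ converges to an equilibrium or to a periodic orbit.*

*(ii) If $a\notin\mathcal N$, then the solution from $a$ converges to a periodic orbit whose Floquet multipliers all lie in the closed unit disc.*

*In particular, if $\Delta(e)>0$ for all $e\in\mathcal E$, then every solution starting in $\mathcal B\setminus\mathcal N$ converges to a periodic orbit.*

For a single equilibrium the hypothesis simplifies, and we also obtain an explicit set of oscillating solutions.

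**Theorem 2.** *Assume (A). Suppose that $\mathcal E=\{e\}$, that $e\in\operatorname{int}\mathcal B$, and that $J(e)$ is unstable. Then $\Delta(e)>0$, so Theorem 1 applies to every $a\in\mathcal B$. Moreover, $\mathcal B\cap(e+K)$ is invariant, and the solution from each of its points other than $e$ converges to a periodic orbit.*

If $n=3$ and $\mathcal B$ is a box, then $\mathcal B\cap(e+K)$ is the set $\mathcal B_{16}$ of Katz et al. (2024). Thus Theorem 2 contains their Theorem 1, where, as in their proof, instability refers to $J(e)$. Neither $\det J(e)<0$ nor $f\in C^2$ is needed.

**Remark 1.** An omega limit set that contains a Lyapunov stable equilibrium is a single point. So if each equilibrium is Lyapunov stable or has $\Delta>0$, then every solution starting outside $\mathcal N$ converges to a stable equilibrium or to a periodic orbit.

The proofs use six lemmas. The first is a form of exponential separation, a standard tool for cones of higher rank (see Feng et al., 2021).

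**Lemma 1.** *There are $\delta,\gamma,C>0$ with the following property. Let $x,y$ be solutions with $|x-y|\le\delta$ on $[0,T]$. Let each of $u,v$ be a non-zero solution of the variational system of $(x,x)$ or of $(x,y)$. If $u(0)\in K$ and $v(T)\notin K^\circ$, then*
$$\frac{|v(T)|}{|v(0)|}\le Ce^{-\gamma T}\frac{|u(T)|}{|u(0)|}.$$

*Proof.* The time-one transition matrices $L$ of all variational systems form a compact set of invertible matrices. Hence there is $\kappa>0$ such that
$$z\in K\setminus\{0\},\quad |z'-Lz|\le\kappa|Lz|\quad\Longrightarrow\quad z'\in K^\circ. \tag{5}$$

Suppose first that $u,v$ solve the same system and that $T=m\ge2$ is an integer. Write $u_j=u(j)$ and $v_j=v(j)$. For $1\le j\le m$ we have $u_j\in K^\circ$ and $v_j\notin K^\circ$. Put
$$r_j:=\sup\{r\ge0\mid u_j+sv_j\in K\text{ for all }s\in[0,r]\}.$$
By (5), $r_j\ge\kappa|u_j|/|v_j|>0$.

Let $1\le j<m$ and let $r\in(0,r_j]$ be finite. Then $u_j+rv_j\in K\setminus\{0\}$, so (5) applies around both $q:=u_{j+1}+rv_{j+1}$ and $u_{j+1}$. Since $\pm rv_{j+1}\notin K^\circ$, we get $|u_{j+1}|>\kappa|q|$ and $|q|>\kappa|u_{j+1}|$. Therefore
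$$r|v_{j+1}|\le|q|+|u_{j+1}|\le(1+\kappa^{-1})\min\{|q|,|u_{j+1}|\}.$$
In particular $r_j$ is finite. Taking $r=r_j$ and using (5) again gives
$$r_{j+1}\ge r_j+\kappa|q|/|v_{j+1}|\ge\beta r_j,\qquad \beta:=1+\kappa^2/(1+\kappa).$$
Consequently,
$$(1+\kappa^{-1})|u_m|/|v_m|\ge r_{m-1}\ge\beta^{m-2}\kappa|u_1|/|v_1|.$$
As $L$ and $L^{-1}$ are uniformly bounded, we can fix $m$, independently of the solutions, so that $|v(m)|/|v(0)|\le\frac14|u(m)|/|u(0)|$.

Now choose $\delta$ so that the time-$m$ transition matrices $L',L''$ of $(x,x)$ and $(x,y)$ satisfy $\frac12|L'z|\le|L''z|\le2|L'z|$ for all $z$ whenever $|x(0)-y(0)|\le\delta$. In the general case, on each interval $[jm,(j+1)m]\subset[0,T]$, apply the preceding estimate in the system solved by $v$, with the initial vector $u(jm)\in K$. The growth factor of $v$ on this interval is then at most half that of $u$. The remaining interval, of length less than $m$, contributes a bounded factor. ∎

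For solutions $x,y$, let $D(x,y)$ be the set of $\sigma\in\mathbb R$ such that $x(t+\sigma)-y(t)\in K^\circ$ for some $t\ge\max\{0,-\sigma\}$, and hence for all larger $t$. This set is open. The next two lemmas use a continuation in $\sigma$ of the kind found in Feng et al. (2017). For ordering results on limit sets, see also Sanchez (2009) and Feng (2024).

**Lemma 2.** *If $\sigma$ is a boundary point of $D(x,y)$, then $x(t+\sigma)-y(t)\to0$ as $t\to\infty$.*

*Proof.* Suppose that $(x(t_k+\sigma),y(t_k))\to(p,q)$ with $t_k\to\infty$. Since $f$ is bounded on $\mathcal B$, we have $\operatorname{dist}(p-q,K)\le C|\sigma'-\sigma|$ for every $\sigma'\in D(x,y)$. Thus $p-q\in K$. If $p\ne q$, then $\varphi_1(p)-\varphi_1(q)\in K^\circ$, and so $\sigma\in D(x,y)$. This is impossible because $D(x,y)$ is open. ∎

**Lemma 3.** *Let $x$ be a solution with $\dot x(0)\in K^\circ$ that converges neither to an equilibrium nor to a periodic orbit, and let $\Lambda$ be its omega limit set. There is $T\ge0$ such that*
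$$x(t)-z\in K^\circ\quad\text{for all }t\ge T\text{ and }z\in\{x(s)\mid s>t\}\cup\Lambda. \tag{6}$$
*In particular, $S:=\{x(t)\mid t\ge T\}\cup\Lambda$ is compact, invariant and ordered.*

*Proof. Step 1: $(0,\infty)\subset D(x,x)$.* Since $\dot x(0)\in K^\circ$, there is $\eta>0$ with $x(s)-x(0)\in K^\circ$ for $0<s\le\eta$. If the claim fails, then $D(x,x)$ has a boundary point $\sigma>0$. The difference $v(t)=x(t+\sigma)-x(t)$ is non-zero, never lies in $K^\circ$, and tends to zero by Lemma 2. Lemma 1 with $u=\dot x$ shows that it decays exponentially. Hence the sequence $x(k\sigma)$ converges to a fixed point of $\varphi_\sigma$, and $\Lambda$ is the orbit of that point. This is a contradiction.

It follows that $\varphi_s(y)-y\in K$ for all $y\in\Lambda$ and $s>0$. So each forward orbit in $\Lambda$ has an ordered closure.

*Step 2: $0\in D(x,y)$ for every solution $y$ in $\Lambda$.* Suppose first that $y$ is not constant. For small $s>0$ we have $y(s)-y(0)\in K\setminus\{0\}$, so $y(1+s)-y(1)\in K^\circ$. As $x$ accumulates at $y(1+s)$, the set $D(x,y)$ is non-empty. If it had a boundary point, Lemma 2 would give $\Lambda=\omega(y(0))$. By (P1), $\Lambda$ would then be a periodic orbit. Thus $D(x,y)=\mathbb R$.

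Now let $y\equiv e$, and suppose that $x(t)-e\notin K^\circ$ for all $t$. If $|x-e|\le\delta$ on $[t,t']$, then Lemma 1 and the Lipschitz continuity of $f$ give
$$\frac{|\dot x(t)|}{|x(t)-e|}\le Ce^{-\gamma(t'-t)}\frac{|\dot x(t')|}{|x(t')-e|}\le Ce^{-\gamma(t'-t)}.$$
So $\log|x-e|$ changes by at most $C/\gamma$ over any time interval on which $|x-e|\le\delta$. Then $x$ stays away from $e$, contrary to $e\in\Lambda$.

*Step 3: a common time.* The sets $\{z\in\mathcal B\mid\varphi_t(z)-x(t)\in K^\circ\}$ are relatively open and increase with $t$. By Steps 1 and 2 they cover the compact set $\{x(s)\mid s\ge\eta\}\cup\Lambda$. So one of them, with $t=T$, contains it. That set also contains $x(s)$ for $0<s\le\eta$. Since $\varphi_t(\Lambda)=\Lambda$, (6) follows. ∎

**Lemma 4.** *In the setting of Lemma 3, suppose that $\Lambda\not\subset\mathcal E$. For every $\varepsilon>0$ there is a non-empty open set $O\subset\operatorname{int}\mathcal B$ such that $\operatorname{dist}(\varphi_t(b),\Lambda)<\varepsilon$ for all $b\in O$ and $t\ge0$.*

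*Proof.* Shift time so that $T=0$. By (6), we may decrease $\varepsilon$ so that
$$\operatorname{dist}(b,\Lambda)\le\varepsilon\quad\Longrightarrow\quad b-x(0)\in K^\circ. \tag{7}$$
Let $W$ be the set of $b\in\operatorname{int}\mathcal B$ such that $b-z\in K^\circ$ for all $z\in S$. It is open because $S$ is compact.

*Step 1: $x(\tau)\in\overline W$ for arbitrarily large $\tau$.* Fix $\tau_0>0$. Let $N$ be the set of vectors $v$ such that $D\varphi_t(x(\tau_0))v\notin K^\circ$ for all $t\ge0$. It is closed under scalar multiplication. Suppose that $v,v'\in N$ and $v+v'\notin N$. By Lemma 1, the images of $v$ and $v'$ then become negligible compared with the image of $v+v'$, which contradicts the triangle inequality. So $N$ is a subspace. As $N\cap V=\{0\}$, we have $\dim N\le n-2$.

Choose $v\notin N+\mathbb R\dot x(\tau_0)$ with $x(\tau_0)+v\in\operatorname{int}\mathcal B$. The plane spanned by $v$ and $\dot x(\tau_0)$ meets $N$ only at zero. By compactness of its unit circle, there is $r>0$ such that its image $\Pi$ under $D\varphi_r(x(\tau_0))$ satisfies $\Pi\setminus\{0\}\subset K^\circ$. Put
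$$\tau:=\tau_0+r,\qquad v_1:=D\varphi_r(x(\tau_0))v,\qquad b_\rho:=\varphi_r(x(\tau_0)+\rho v)\quad(0<\rho\le1).$$
Since $\mathcal B$ is convex and $\varphi_r$ is an open map, $b_\rho\in\operatorname{int}\mathcal B$. Also,
$$b_\rho-x(s)=\rho v_1-(s-\tau)\dot x(\tau)+o(\rho+|s-\tau|).$$
The vectors $v_1$ and $\dot x(\tau)$ form a basis of $\Pi$. So there is $\eta>0$ such that $b_\rho-x(s)\in K^\circ$ whenever $0<\rho<\eta$ and $|s-\tau|<\eta$.

By (6), $x(\tau)-z\in K^\circ$ for all $z$ in the compact set $\{x(s)\mid s\ge0,\ |s-\tau|\ge\eta\}\cup\Lambda$. Hence $b_\rho\in W$ for small $\rho$, and $b_\rho\to x(\tau)$ as $\rho\to0$.

*Step 2: a narrow planar region.* Fix $p\in\Lambda\setminus\mathcal E$ and use the notation of (P3). The connected set $\mathcal C_{k+1}\setminus\{\pi x(t_{k+1})\}$ misses $\mathcal C_k$ and contains $\pi x(t_{k+2})$, so it lies in $G_k'$. Thus $G_k$ misses $\mathcal C_{k+1}$. Since $G_k$ is connected and contains $\pi x(0)$, we obtain $G_k\subset G_{k+1}$. Put $G:=\bigcup_kG_k$.

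A closed disc in the sphere that misses $\pi\Lambda$ also misses $\mathcal C_k$ for all large $k$. It is therefore contained in $G$ or disjoint from $G$. This proves that
$$\partial G\subset\pi\Lambda. \tag{8}$$
Let $F$ consist of $\infty$ and the points at distance at least $\varepsilon/c_0$ from $\pi\Lambda$. By (8), $F\cap G$ is compact, so it lies in $G_k$ for large $k$. For such $k$,
$$\operatorname{dist}(w,\pi\Lambda)<\varepsilon/c_0\quad\text{for all }w\in G\cap G_k'. \tag{9}$$

If $b\in\mathcal B$, $b-p\in K$ and $\pi b\in I_k$, then (1) shows that $b$ is close to $p$ when $k$ is large. Fix $k$ so large that (9) holds and that, for all such $b$, the vector $\pi f(b)$ points strictly to the same side of $\Sigma$ as $\pi f(p)$. Define
$$O:=\{b\in W\mid\pi b\in G\cap G'_k\}.$$
This set is open. It is non-empty by Step 1, because $\pi x(\tau)\in G\cap G_k'$ for $\tau>t_{k+1}$. By (1) and (9), its points are at distance less than $\varepsilon$ from $\Lambda$.

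*Step 3: $O$ is invariant.* Suppose that a solution $y$ with $y(0)\in O$ first leaves $O$ at time $t^*>0$. Then $y(t^*)\in\operatorname{int}\mathcal B$, and (7) gives $y(t^*)-x(0)\in K^\circ$. Every other point $z\in S$ has the form $\varphi_r(z')$ with $z'\in S$ and $0<r\le t^*$. Since $y(t^*-r)-z'\in K^\circ$, we get $y(t^*)-z\in K^\circ$. Thus $y(t^*)\in W$, and so $\pi y(t^*)\notin\pi S$.

By (8), $\pi y(t^*)\in G$. The exit must therefore occur through $\mathcal C_k\setminus\pi S\subset I_k$. By the choice of $k$, the curve $\pi y$ then lies in $G_k$ just before $t^*$. This contradicts $y(t)\in O$ for $t<t^*$. ∎

The next lemma shows that the condition $\Delta>0$ forbids such trapping.

**Lemma 5.** *Let $\Lambda\subset\mathcal B$ be non-empty, compact and invariant. Suppose that $\omega(y)\subset\mathcal E$ for all $y\in\Lambda$, and that $\Delta>0$ on $\Lambda\cap\mathcal E$. Then, for some $\varepsilon>0$, the set of initial conditions whose solutions stay within distance $\varepsilon$ of $\Lambda$ has empty interior.*

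*Proof.* Let $\mathcal P$ be the compact set of two-dimensional subspaces contained in $K$. The matrices $D\varphi_t(a)$ map $\mathcal P$ into itself. By (1), $\pi$ restricts to an isomorphism on each $\Pi\in\mathcal P$. Define
$$h(t,a):=\min_{\Pi\in\mathcal P}\log\big|\det\big(\pi\circ D\varphi_t(a)\circ(\pi|_\Pi)^{-1}\big)\big|.$$
This function is continuous and satisfies
$$h(t+s,a)\ge h(t,\varphi_s(a))+h(s,a). \tag{10}$$

We use the following observation twice. Let $X\subset\mathcal B$ be compact, and suppose that each $a\in X$ has a time $t>0$ with $h(t,a)>1$. Finitely many sets $\{a\mid h(T_i,a)>1\}$ then cover $X$. Call their union $U$. Iterating (10), and using that $h$ is bounded on $[0,\max_iT_i]\times\mathcal B$, gives
$$h(t,a)\ge t/\max_iT_i-C \tag{11}$$
for every $a$ whose solution stays in $U$.

Let $e\in\mathcal E$. By (1) and (3), both $\pi$ and $P_e$ are bi-Lipschitz on the planes in $\mathcal P$, uniformly in the plane. The matrix $\exp(tJ(e))$ commutes with $P_e$ and has determinant $\exp(t\Delta(e))$ on its range. Hence $h(t,e)=t\Delta(e)+O(1)$.

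The observation therefore applies to $X=\Lambda\cap\mathcal E$. Every solution in $\Lambda$ eventually stays in the resulting neighbourhood. By (10) and (11), $h(t,y)\to\infty$ for all $y\in\Lambda$. So the observation also applies to $X=\Lambda$. Let $U$ be the neighbourhood obtained in this way.

Suppose that all solutions from some non-empty open set stay in $U$. This open set contains a two-dimensional disc $\mathcal D$ parallel to $V$. The disc is ordered, and hence so is $\varphi_t(\mathcal D)$. Thus $\pi\circ\varphi_t$ is injective on $\mathcal D$. The change of variables formula gives
$$\operatorname{area}(\pi\mathcal B)\ge\operatorname{area}(\pi\varphi_t(\mathcal D))\ge\operatorname{area}(\pi\mathcal D)\exp\Big(\inf_{a\in\mathcal D}h(t,a)\Big).$$
By (11), the right-hand side tends to infinity, a contradiction. ∎

The last lemma treats a zero eigenvalue by a Lyapunov–Schmidt reduction.

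**Lemma 6.** *Let $e\in\mathcal E$ have $\lambda_1>0=\lambda_2$. Let $\ell_1,\ell_2$ be corresponding left eigenvectors, written as rows, and put $\xi(a):=\ell_2(a-e)$. There are a closed ball $\mathcal U$ centred at $e$ and a continuous function $\psi$ on $\xi(\mathcal U)$ with the following properties.*

*(a) The map $\xi$ is injective on $\mathcal E\cap\mathcal U$, and $\psi\circ\xi=0$ there.*

*(b) If $a\in\mathcal U$, $f(a)\in K\setminus\{0\}$ and $|\ell_1f(a)|\le|\ell_2f(a)|$, then $\psi(\xi(a))\ne0$ and $\ell_2f(a)/\psi(\xi(a))\ge1/2$.*

*(c) If a solution stays in $\mathcal U$ on $[t',t'']$, with $\dot x(t')\in K\setminus\{0\}$ and $|\ell_1\dot x(t')|\ge|\ell_2\dot x(t')|$, then $|\dot x(t)|\le Ce^{-\lambda_1(t''-t)/2}|\dot x(t'')|$ on $[t',t'']$.*

*(d) If $e$ is an isolated zero of $-f$ with Brouwer index $1$, then $r\psi(r)>0$ for all small $r\ne0$.*

*Proof.* Let $A=J(e)$, and choose $w$ with $Aw=0$ and $\ell_2w=1$. Then $P:=I-w\ell_2$ projects onto $H:=\ker\ell_2$, and $A|_H$ is invertible. The implicit function theorem gives a $C^1$ curve $\chi$ with
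$$\chi(0)=e,\qquad\chi'(0)=w,\qquad\xi(\chi(r))=r,\qquad Pf(\chi(r))=0.$$
Put $\psi(r):=\ell_2f(\chi(r))$. For $a\in\mathcal U$, write $r=\xi(a)$ and $\eta=a-\chi(r)\in H$. Then
$$f(a)=\psi(r)w+A\eta+R(a),\qquad|R(a)|\le\epsilon|\eta|, \tag{12}$$
where $\epsilon$ is as small as we wish if $\mathcal U$ is small. Applying $P$, and then $\ell_2$, gives
$$|\eta|\le C|f(a)|,\qquad|\ell_2f(a)-\psi(r)|\le C\epsilon|f(a)|.$$
This proves (a). By (3), $|u|\le C\max\{|\ell_1u|,|\ell_2u|\}$ on $K$, so (b) follows for small $\epsilon$.

For (c), shrink $\mathcal U$ so that $\|J-A\|\le\epsilon$ on it. The vector $u=\dot x$ stays in $K\setminus\{0\}$ and satisfies $\ell_1\dot u=\lambda_1\ell_1u+O(\epsilon|u|)$ and $\ell_2\dot u=O(\epsilon|u|)$. Whenever $|\ell_1u|=|\ell_2u|$, the derivative of $(\ell_1u)^2-(\ell_2u)^2$ is positive. So the inequality $|\ell_1u|\ge|\ell_2u|$ persists. Then $|u|\le C|\ell_1u|$ and $\frac d{dt}|\ell_1u|\ge\frac{\lambda_1}2|\ell_1u|$, which gives (c).

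For (d), scaling $R$ to zero in (12) creates no new zeros. The map $a\mapsto rw+\eta$ has derivative $I$ at $e$. Hence the index of $-f$ equals the index of $-\psi$ at zero times the sign of
$$\det(-A|_H)=-\lambda_1\prod_{i\ge3}(-\lambda_i)<0 .$$
So $-\psi$ has index $-1$, which is the assertion. ∎

*Proof of Theorem 1.* Let $Q$ be the set of initial conditions whose solutions satisfy $\dot x(t)\in K^\circ$ for some $t\ge0$.

*Step 1: if $a\in Q$ satisfies (4), its solution converges to an equilibrium or a periodic orbit.* Suppose not. After a time shift, Lemma 3 applies with $\Lambda=\omega(a)$. By (P2) and (4), $\Lambda$ satisfies the hypotheses of Lemma 5. If $\Lambda\not\subset\mathcal E$, this contradicts Lemma 4.

So $\Lambda$ is a compact, connected and ordered set of equilibria with more than one point. We exclude this by an argument in the spirit of Hale and Raugel (1992). Pick $e\in\Lambda$. Normalized differences between $e$ and nearby points of $\Lambda$ accumulate at a unit vector in $K\cap\ker J(e)$. By (3), zero is one of $\lambda_1,\lambda_2$. By (4), $\lambda_1>0=\lambda_2$, so Lemma 6 applies.

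The set $\Lambda$ contains a connected subset $\Lambda'\subset\operatorname{int}\mathcal U$ with more than one point. By Lemma 6(a), $\xi(\Lambda')$ is a non-degenerate interval on which $\psi=0$. Choose $e'\in\Lambda'$ with $\xi(e')$ in the interior of this interval. Choose a closed ball $\mathcal U'\subset\mathcal U$ centred at $e'$ so small that $\psi\circ\xi=0$ on $\mathcal U'$ and $\Lambda\not\subset\mathcal U'$.

By Lemma 6(b), $|\ell_1\dot x|>|\ell_2\dot x|$ whenever $x\in\mathcal U'$. By Lemma 6(c), an arc $x([t',t''])\subset\mathcal U'$ has length at most $C|\dot x(t'')|$. This bound tends to zero as $t''\to\infty$, since $\Lambda\subset\mathcal E$. But at arbitrarily late times $x$ travels from arbitrarily near $e'$ to $\partial\mathcal U'$. This is a contradiction.

*Step 2: proof of (i).* If $s^-(f(a))\le1$, then $a\in\mathcal E\cup Q$, and Step 1 gives the claim. Now let $n=3$ and $a\notin\mathcal E\cup Q$. Then $\dot x(t)$ never lies in $K$, so it keeps one of the strict sign patterns $(+,-,+)$ and $(-,+,-)$. Each coordinate of $x$ is monotone and bounded, so $x$ converges to an equilibrium.

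*Step 3: solutions outside $Q$.* Let $Z$ be the set of $a\notin Q$ whose solutions do not converge to an equilibrium. We show that $Z$ is thin. Related genericity and measure statements are proved by Feng et al. (2021) and Wang et al. (2022).

Let $x$ be the solution from $a\in Z$. There is no solution $y$ such that
$$x(t)-y(t)\in K\setminus\{0\}\ \text{ and }\ |x(t)-y(t)|\le\delta\quad\text{for all large }t. \tag{13}$$
Indeed, Lemma 1 with $u=x-y$ and $v=\dot x$ would make $\dot x$ decay exponentially, and $x$ would converge.

We claim that no two distinct points of $\omega(a)$ differ by an element of $K$. Otherwise their images under $\varphi_1$ differ by an element of $K^\circ$, so $D(x,x)$ contains a positive number. Let $(\sigma,\sigma')$ be its component in $D(x,x)$. Since $0\notin D(x,x)$, we have $\sigma\ge0$. By Lemma 2, $\varphi_\sigma$ is the identity on $\omega(a)$. Thus, for $z\in\omega(a)$ and small $r>0$,
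$$\varphi_r(z)-z=\varphi_{\sigma+r}(z)-z\in K.$$
It follows that $f(z)\in K$. If $f(z)\ne0$, then $f(\varphi_1(z))\in K^\circ$, which forces $a\in Q$. So $\omega(a)\subset\mathcal E$ and $\dot x\to0$. Then $y(t)=x(t+s)$ with $s\in(\sigma,\sigma')$ satisfies (13). This contradiction proves the claim.

Let $\mathfrak U$ be the countable family of finite unions of open balls with rational centres and radii. By the claim and compactness, $\omega(a)$ lies in some $U\in\mathfrak U$ with the following property: if $p,q\in U$ and $p-q\in K$, then $|p-q|\le\delta$. For each $U$ with this property and each integer $m\ge0$, let $Z_{U,m}$ consist of the points of $Z$ whose solutions stay in $U$ for $t\ge m$. These countably many sets cover $Z$.

Since (13) is impossible, distinct points of $Z_{U,m}$ never differ by an element of $K$. As $V\setminus\{0\}\subset K^\circ$, the orthogonal projection onto $V^\perp$ is bi-Lipschitz on $Z_{U,m}$. So $Z$ is thin, and in fact has Hausdorff dimension at most $n-2$.

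*Step 4: proof of (ii).* Let $Z'$ be the set of initial conditions whose solutions converge to an equilibrium with an unstable Jacobian, or to a periodic orbit with a multiplier outside the closed unit disc.

We use the centre-stable manifold theorem (Shub, 1987, Theorem III.7). If a fixed point of a local $C^1$ diffeomorphism has an eigenvalue of modulus greater than one, then the points whose forward iterates all stay sufficiently near it lie in a $C^1$ disc of positive codimension. Apply this to the time-one map at an equilibrium, and to a Poincaré map at a periodic orbit.

Each limit in the definition of $Z'$ then has a neighbourhood $U\in\mathfrak U$ such that every solution that eventually stays in $U$ meets a fixed disc. For an equilibrium, the disc has dimension at most $n-1$ and is met at an integer time. For a periodic orbit, it has dimension at most $n-2$. Over bounded times, the initial point of a solution is a Lipschitz function of the elapsed time and the final point, by Gronwall's inequality. So the initial points of the solutions that eventually stay in $U$ form a thin set. Since $\mathfrak U$ is countable, $Z'$ is thin.

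Put $\mathcal N:=Z\cup Z'$, and let $a\notin\mathcal N$ satisfy (4). By Step 1 and the definition of $Z$, its solution converges to an equilibrium or a periodic orbit. A limiting equilibrium would have $\Delta>0$, and hence an unstable Jacobian. As $a\notin Z'$, the limit is a periodic orbit with all multipliers in the closed unit disc. ∎

*Proof of Theorem 2. Step 1: the spectrum.* By invariance and convexity, at a point $a\in\partial\mathcal B$ the vector $f(a)$ is not a positive multiple of $a-e$. It is also non-zero. So the linear homotopy between $-f(a)$ and $a-e$ has no zero on $\partial\mathcal B$, and $-f$ has index $1$ at $e$.

If $\operatorname{Re}\lambda_2<0$, then $\lambda_1>0$ and $\det(-J(e))<0$, which gives index $-1$. Hence either $\operatorname{Re}\lambda_2>0$ or $\lambda_1>0=\lambda_2$. In both cases $\Delta(e)>0$. The invariance of $\mathcal B\cap(e+K)$ follows by comparing a solution with the constant solution $e$.

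*Step 2: for small $\rho>0$, no solution with $x(0)-e\in K\setminus\{0\}$ satisfies $|x(t)-e|\le\rho$ for all $t\ge0$.* Suppose that $x$ is such a solution, and put $z=x-e$.

If $\operatorname{Re}\lambda_2>0$, we argue as in Katz et al. (2025). Choose an inner product on the range of $P_e$ for which $\langle w,J(e)w\rangle$ is positive definite. By (3), $P_e\dot z=J(e)P_ez+o(|P_ez|)$. So $P_ez$ grows exponentially if $\rho$ is small, a contradiction.

If $\lambda_2=0$, take $\rho\le\delta$ so small that all parts of Lemma 6 apply in the ball of radius $\rho$. Suppose that $\dot x$ never enters $K^\circ$. Lemma 1 shows that $|\dot x|/|z|$ decays exponentially. Then $x$ converges and $\log|z|$ has a finite limit, which produces a second equilibrium.

Thus $\dot x\in K^\circ$ from some time $t_0$ on. Since $\dot x$ is bounded, Lemma 6(c) with $t''\to\infty$ shows that $|\ell_1\dot x|<|\ell_2\dot x|$ for all $t\ge t_0$. By Lemma 6(b), the function $r(t)=\xi(x(t))$ satisfies $\psi(r)\neq0$ and $\dot r/\psi(r)\ge1/2$. By Lemma 6(d), $|r|$ increases from $|r(t_0)|>0$. Its speed is at least $|\psi(r)|/2$, which is bounded away from zero on the relevant compact range. This contradicts the boundedness of $r$.

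*Step 3: conclusion.* Let $a\in\mathcal B$ with $a-e\in K\setminus\{0\}$, and suppose that $e\in\omega(a)$. By Step 2, the solution leaves the closed ball of radius $\rho$ around $e$ at arbitrarily late times. So there are intervals $[t_k',t_k'']$ on which it stays in this ball, with $|x(t_k')-e|=\rho$ and $x(t_k'')\to e$. Gronwall's inequality gives $t_k''-t_k'\to\infty$.

A limit point $b$ of $x(t'_k)$ then satisfies $b-e\in K\setminus\{0\}$, and its solution stays in the ball forever. This contradicts Step 2. Hence $\omega(a)\cap\mathcal E=\emptyset$, and the strong Poincaré–Bendixson property completes the proof. ∎

## 4 Two Case Studies

### 4.1 A negative feedback loop with self-activation

For $n\ge3$ and $\mu>0$, consider a bistable element inhibited through a chain of first-order lags:
$$\dot x_1=\mu x_1-x_1^3-2x_n,\qquad\dot x_i=x_{i-1}-x_i\quad(2\le i\le n). \tag{14}$$
Every cube $[-R,R]^n$ with $R^2>\mu+2$ is invariant. The sign criterion of Section 2 shows that (A) holds on it.

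For $\mu\le2$, the origin is the only equilibrium. For $\mu>2$ there are two more, namely $\pm\sqrt{\mu-2}\,(1,\dots,1)^\top$. The entry $p:=J_{11}$ equals $\mu$ at the origin and $6-2\mu$ at the other two.

**Corollary 1.** *Suppose that $n\ge3$ and $1\le\mu\le5/2$, or that $n=3$ and $0<\mu<3$. Then the initial conditions in $\mathbb R^n$ whose solutions of (14) do not converge to a periodic orbit form a thin set. For $2<\mu\le5/2$, this set has Hausdorff dimension exactly $n-1$.*

*Proof.* The matrix $J^{[2]}(e)$ is irreducible with non-negative off-diagonal entries (Weiss and Margaliot, 2021). Its rightmost eigenvalue therefore exceeds each diagonal entry, so $\Delta(e)>J_{11}+J_{22}=p-1$. For $1\le\mu\le5/2$ we have $p\ge1$ at every equilibrium, and thus $\Delta>0$.

For $n=3$, the characteristic polynomial of $J^{[2]}(e)$ is $(s-p+1)^2(s+2)-2$. If $0<p<1$, it is negative at $s=0$ and has a positive root. So $\Delta(e)>0$ whenever $p>0$, and this holds at every equilibrium if $0<\mu<3$. In both cases, apply Theorem 1 on a sequence of cubes that exhausts $\mathbb R^n$.

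The characteristic polynomial of $J(0)$ is $(s-\mu)(s+1)^{n-1}+2$. For $\mu>2$, the first term has modulus greater than $2$ on the imaginary axis. By Rouché's theorem, the origin is hyperbolic with exactly one unstable eigenvalue. Its stable manifold has dimension $n-1$. ∎

For $n=3$, the hypotheses of Katz et al. (2024, 2025) hold on these cubes only when $0<\mu<2$. At $\mu=2$ the eigenvalues of $J(0)$ are $\sqrt3$, $0$ and $-\sqrt3$, and Theorem 2 applies. For $2<\mu<3$ there are three equilibria, and Theorem 1(i) shows that every solution not converging to one of them converges to a periodic orbit.

### 4.2 Unstable equilibria without periodic orbits

**Proposition 1.** *There is a polynomial system in $\mathbb R^3$ that satisfies (A) and has no periodic orbit, although its equilibria are all hyperbolic, have unstable Jacobians, and satisfy $\Delta\ge0$.*

*Proof.* Let $E(u,v)=v^2/2-u^2/2+u^4/4$, and consider the planar field
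$$g=(E_v-EE_u,\ -E_u-EE_v).$$
Its zeros are the critical points of $E$. At $(0,0)$ the eigenvalues are $\pm1$. At $(\pm1,0)$ the Jacobian has trace $3/4$ and determinant $17/8$.

Along solutions, $\dot E=-E|\nabla E|^2$, so a periodic orbit would lie in $\{E=0\}$. This level set consists of the origin and two homoclinic orbits. Thus there is no periodic orbit. Moreover,
$$(u,v)\cdot g=2uv-u^3v-E\,(u^4-u^2+v^2)$$
is negative on large circles. So some closed disc $\mathcal D$ containing the three zeros is invariant.

We embed this field by the method of Smale (1976). Extend $\nu=(1,-1,1)^\top/\sqrt3$ to an orthonormal basis $\nu_1,\nu_2,\nu$. For $x=u\nu_1+v\nu_2+\zeta\nu$, put
$$f(x)=g_1(u,v)\nu_1+g_2(u,v)\nu_2-M\zeta\nu .$$
The cylinder $\mathcal B=\{x\mid(u,v)\in\mathcal D,\ |\zeta|\le1\}$ is invariant. On it, $J$ is the sum of $-M\nu\nu^\top$ and a bounded matrix independent of $M$. For large $M>1$, the sign criterion of Section 2 holds with strict inequalities, so (A) holds.

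The third eigenvalue at each equilibrium is $-M$. Hence the three equilibria are hyperbolic and unstable, with $\Delta=0$, $3/4$ and $3/4$. A periodic orbit would lie in the plane $\zeta=0$, where there is none. ∎

## 5 Discussion

Under (A), uniqueness of the equilibrium can be replaced by one inequality at each equilibrium, $\lambda_1+\lambda_2>0$, and almost every solution then converges to a periodic orbit. Proposition 1 shows that neither the weak inequality nor instability of all equilibria is enough. Corollary 1 shows that the dimension bound on the exceptional set is optimal for every $n\ge3$.

The theorems do not assert that the periodic orbit is unique or asymptotically stable. Also, for $n\ge4$ they do not describe the solutions starting in the set $Z$ from the proof of Theorem 1, which has dimension at most $n-2$. It would be interesting to know whether conditions on the later pairs of eigenvalues extend Theorem 1(i) to these solutions.
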